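# Learning from Refused Incentives: Minimax Rates for Self-Selected A/B Tests When Bonuses Change Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonuses can steer participants between the arms of a self-selected A/B test, but a payment may also change the outcome of the person who accepts it. We study the random utility model of Li, Meng, Simchi-Levi and Wang, in which each arm's mean outcome is Lipschitz in that arm's own utility shock. We allow accepted bonuses to have arbitrary direct effects, while declined offers have none. Bonuses are nonnegative and uncapped, with an expected total budget $B$ for $n$ participants. Under logit or probit choice, we show that the average treatment effect can be estimated consistently from the participants who refuse a bonus. We determine the minimax rate over all adaptive mechanisms. Let $\bar n=\min\{n,B\}$, and let $\eta>0$ be the smallest choice probability without bonuses, assumed to be attained with positive probability. With independent Gumbel shocks, the minimax mean squared error is of exact order $\bar n^{-\gamma}(\log \bar n)^{\gamma-1}$, where $\gamma=\frac2\pi\arcsin\eta$. With independent normal shocks, it is $\bar n^{-\gamma_P+o(1)}$ for an explicit constant $\gamma_P\approx0.212$ that does not depend on $\eta$.

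## 1 INTRODUCTION

In many A/B tests the participants choose their own arm, and the experimenter can only influence that choice. [Li et al., 2026] model this by random utility, with each potential outcome depending on its own arm's unobserved utility shock through an $\varepsilon$-Lipschitz function. They subsidize the less popular arm to bring choice probabilities toward one half. Their confidence interval for the average treatment effect (ATE) contains a bias term that does not shrink with the sample size. Under logit choice this term is at least $2\varepsilon\log2$, whatever the budget.

Their analysis also assumes that a bonus affects outcomes only through the choice of arm. This exclusion restriction is often doubtful ([Jones, 2015]). Payment can change effort and motivation ([Gneezy and Rustichini, 2000]), and a user who is paid to try a feature may rate it differently. Without the restriction, a bonus yields a usable outcome only when the participant refuses it and takes the other arm. Those who refuse are even more strongly selected than the original volunteers. This leads to our question:

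*If accepted bonuses can change outcomes, can incentives still remove selection bias, and at what rate?*

We answer it for both choice models of [Li et al., 2026], with nonnegative, uncapped bonuses and a budget that holds in expectation. To learn about one arm, our mechanism offers random bonuses for the other. It measures how the outcomes of refusers change as selection grows stronger, and then extrapolates back to no selection. The error vanishes polynomially, so the bias term can be removed under a weaker assumption than the one used to derive it. There is no contradiction, because that term was computed for a bonus that is a fixed function of the features.

Matching lower bounds show how far this improvement goes. Under logit choice the exponent follows an **arcsine law** in the overlap $\eta$. It equals $1/3$ when the arms are equally popular and about $0.03$ when $\eta=0.05$. Under probit choice the exponent is a **universal constant**, about $0.212$, at every fixed level of overlap. We obtain this constant by solving a free boundary problem explicitly.

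The closest work on design is [Chavez, 2026], who finds shortest honest intervals for budgeted encouragement experiments. That paper keeps the exclusion restriction and allows arbitrary bounded marginal responses. As in [Mogstad et al., 2018], take-up rates that no incentive reaches then leave the ATE partially identified. [Flores and Flores-Lagunes, 2013] drop exclusion and obtain bounds on local effects. Identification at infinity ([Heckman, 1990]) is unavailable here, since take-up can approach one only among paid participants. Analytic extrapolation has been used to identify selection models ([Arellano and Bonhomme, 2017]). The idea of worsening a distortion and extrapolating back is that of SIMEX ([Cook and Stefanski, 1994]).

Our reduction to a modulus of continuity follows [Donoho, 1994]. The arcsine function appears in [Brown and Grabovsky, 2024] as the exponent for deterministic extrapolation of Laplace transforms, and an inversion of the variable relates their geometry to ours. For logit choice, the new elements are the causal problem, the optimization over budgeted adaptive designs, and the exact order for the Lipschitz class, including its logarithmic factor. The probit problem needs a different solution, because the domain that governs the extrapolation is itself unknown.

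## 2 PROBLEM FORMULATION

### 2.1 Choice Model

Participants $i=1,\dots,n$ are i.i.d. Each has an observed feature $X$ and unobserved shocks $\alpha^{(0)},\alpha^{(1)}$. The shocks are independent of each other and of $X$. Both are standard Gumbel (**logit**) or both are standard normal (**probit**). Offered bonuses $p^{(0)},p^{(1)}\ge0$, a participant chooses
$$W=\mathbf 1\{\operatorname{gap}(X)+\beta(X)(p^{(1)}-p^{(0)})+\alpha^{(1)}>\alpha^{(0)}\}.$$
We assume $0<\beta_-\le\beta(X)\le\beta_+<\infty$. The functions $\operatorname{gap}$ and $\beta$ are known, except in Section 4.

Let $\alpha,\alpha'$ be independent shocks and set $Q(v)=P(\alpha+v>\alpha')$. We assume that $|\operatorname{gap}(X)|$ has a finite maximum, attained with positive probability. This holds for any finitely supported feature. Define
$$v_*=-\max_x|\operatorname{gap}(x)|,\qquad \eta=Q(v_*)\in(0,1/2].$$

### 2.2 Outcomes

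Let $Y^{(j)}(p)$ be the outcome of a participant who takes arm $j$ and is paid $p$. We observe $X$, $W$ and $Y=Y^{(W)}(p^{(W)})$. Thus a declined offer has no effect on the outcome. The unpaid outcomes satisfy
$$Y^{(j)}(0)=g^{(j)}(X,\alpha^{(j)})+\xi^{(j)}.$$
Given $X$ and both shocks, $\xi^{(j)}$ has mean zero and variance at most $\sigma^2$. Each $g^{(j)}(x,\cdot)$ belongs to
$$\mathcal G=\{g:\mathbb R\to\mathbb R:\ |g(0)|\le M,\ g\text{ is }\varepsilon\text{-Lipschitz}\},$$
where $M,\varepsilon,\sigma>0$ are fixed and known. **We assume nothing about $Y^{(j)}(p)$ for $p>0$.** The exclusion restriction is the special case $Y^{(j)}(p)=Y^{(j)}(0)$. The target is
$$\tau=\mathbb E[Y^{(1)}(0)-Y^{(0)}(0)].$$

### 2.3 Incentive Mechanisms

A mechanism chooses each participant's offers using that participant's feature, all earlier data and independent randomness. It is feasible if $\mathbb E\sum_i p_i^{(W_i)}\le B$ under every outcome law above. The minimax risk is
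$$\mathcal R(n,B)=\inf_{\text{feasible mechanisms},\ \hat\tau}\ \ \sup_{\text{outcome laws}}\mathbb E(\hat\tau-\tau)^2 .$$
Write $\bar n=\min\{n,B\}$ and $\delta=\bar n^{-1/2}$. All limits are taken as $\bar n\to\infty$. Constants $c,C$, and those implicit in $\asymp$, may depend on the fixed model parameters but not on $n$ or $B$.

## 3 OPTIMAL MECHANISM AND MINIMAX RATES

### 3.1 Estimator

Suppose that a bonus for the rival arm lowers the utility gap in favor of arm $j$ to $v$. With $g=g^{(j)}(X,\cdot)$, the conditional mean of $Y\mathbf 1\{W=j\}$ is
$$A_g(v)=\mathbb E[g(\alpha)\mathbf 1\{\alpha+v>\alpha'\}].$$
Every $v\le v_*$ can be reached for both arms and all features. The quantity we need is $\theta(g)=\mathbb E g(\alpha)=A_g(+\infty)$. Define
$$\rho(v)=(1+|v|)^2\sqrt{Q(v)},\qquad \omega(\delta)=\sup\{|\theta(g)|:\ g\in\mathcal G,\ |A_g|\le\delta\rho\text{ on }(-\infty,v_*]\},$$
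and let $\Lambda=\omega(\delta)/\delta$.

**Algorithm 1: Refusal Mechanism**

*Input:* a signed measure $\nu$ on $(-\infty,v_*]$ with total variation at most $\Lambda$. Form the sub-probability measure
$$\mu(dv)=\min\{1,\beta_-/4\}\,\frac{\bar n}{n\Lambda}\,\frac{|\nu|(dv)}{1+|v|}.$$
For each participant $i$, independently:

1. Draw an arm $J$ uniformly and draw $v$ from $\mu$. With the probability left over by $\mu$, make no offer, set $Z_i=0$ and move to the next participant.
2. Offer the bonus $\big((2J-1)\operatorname{gap}(X_i)-v\big)/\beta(X_i)$ for arm $1-J$, and nothing for arm $J$.
3. Record $Z_i=2(2J-1)\,\frac{d\nu}{d\mu}(v)\,Y_i\mathbf 1\{W_i=J\}/\rho(v)$.

*Output:* $\hat\tau=n^{-1}\sum_iZ_i$.

The estimator never uses the outcome of a paid participant. The next lemma reduces both bounds to questions about a single function.

**Lemma 3.1.** *In the model of Section 2:*

*(a) For a suitable $\nu$, Algorithm 1 is feasible and has mean squared error at most $C\omega(\delta)^2$.*

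*(b) Suppose that $\|u\|_\infty\le1$, $\|u'\|_\infty\le1$ and*
$$|A_u(v)|\le\delta\min\{1,v_*-v\}\sqrt{Q(v)}\quad\text{for all }v\le v_*.\tag{1}$$
*Then $\mathcal R(n,B)\ge c\,\theta(u)^2$.*

### 3.2 Logit Choice

With Gumbel shocks, $A_g(v)$ is a Laplace transform evaluated at $1/Q(v)$. Refusals reveal this transform on $[1/\eta,\infty)$, and $\theta(g)$ is its value at $1$.

**Theorem 3.2. [Arcsine Law]** *In the model of Section 2 with logit choice, let $\gamma=\frac2\pi\arcsin\eta$. Then*
$$\mathcal R(n,B)\asymp \bar n^{-\gamma}(\log\bar n)^{\gamma-1}.$$

In the usual efficiency bound, a fixed level of overlap affects only the constant. Here it determines the exponent. The theorem also shows that additional participants cannot make up for a small budget.

### 3.3 Probit Choice

Let $q$ be the unique number greater than $2+\sqrt3$ for which
$$\sum_{k\ge1}a_k=\frac14,\qquad a_k=\frac1{q^k+q^{-k}-4}.$$
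Define
$$h(\zeta)=\sum_{k\ge1}a_k(\zeta^k+\zeta^{-k}-2),\qquad \Gamma(r)=h(r)^2+\int_r^{\sqrt q}\big(h(q/s)-h(s)\big)h'(s)\,ds .$$

**Theorem 3.3. [Universal Exponent]** *In the model of Section 2 with probit choice, for every fixed $\eta\in(0,1/2]$,*
$$\mathcal R(n,B)=\bar n^{-\gamma_P+o(1)},\qquad \gamma_P=\frac{\min_{1\le r\le\sqrt q}\Gamma(r)}{\Gamma(1)}\in(0,1).$$

Numerical evaluation gives $q\approx8.187$, $\Gamma(1)\approx0.499$ and $\gamma_P\approx0.212$. The proof does not use these decimals. Overlap drops out because the informative bonuses have size $\sqrt{\log\bar n}$, and a fixed utility gap is negligible on that scale. The logit exponent is the larger one when $\eta$ exceeds roughly $0.33$, and the probit exponent is larger below that value.

### 3.4 Inference and Scope

**Corollary 3.4.** *Fix a confidence level in $(1/2,1)$. Consider feasible mechanisms and intervals that attain this level under every outcome law of Section 2. The smallest worst-case expected length is of order $\bar n^{-\gamma/2}(\log\bar n)^{(\gamma-1)/2}$ under logit choice, and is $\bar n^{-\gamma_P/2+o(1)}$ under probit choice.*

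Our basic lower bounds use binary outcomes and unrestricted payment effects. The next result shows that they survive in two narrower models.

**Proposition 3.5.** *Each of the following restrictions is imposed separately.*

*(a) Under logit choice, suppose it is known that payment acts only through experienced utility. That is, the mean of $Y^{(j)}(p)$ given $X$ and the shocks is $g^{(j)}(X,\alpha^{(j)}+\beta(X)p)$. Then Theorem 3.2 is unchanged.*

*(b) Suppose that the noises $\xi^{(j)}$ are $N(0,\sigma^2)$ and independent of $X$ and the shocks, and that $B\ge n^{c_0}$ for a fixed $c_0>0$. Then the minimax risk is $\bar n^{-\gamma+o(1)}$ under logit choice and $\bar n^{-\gamma_P+o(1)}$ under probit choice.*

The upper bounds need more than shocks with full support. Take Laplace shocks, with density $f(s)=e^{-|s|}/2$, and a smooth bump $\chi\ge0$ supported in $(-2,-1)$. For $u=(\chi-\chi'')/f$ we have $A_u'(v)=\chi(-v)$, because $f-f''$ is the unit point mass at zero. Hence $A_u=0$ on $(-\infty,0]$, while $\theta(u)=\int\chi>0$. The proof of Lemma 3.1(b), applied to a multiple of $u$, shows that no mechanism is uniformly consistent for these shocks.

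## 4 LEARNING THE CHOICE MODEL

Algorithm 1 uses the utility gap and the price sensitivity. Extrapolation amplifies errors in these quantities, but no more than it amplifies sampling noise.

**Theorem 4.1.** *Suppose that $X$ has finite support. Suppose also that the shock law, $\eta$ and $\beta_\pm$ are known, but $\operatorname{gap}$ and $\beta$ are not. Then a pilot followed by Algorithm 1 attains the upper bounds of Theorems 3.2 and 3.3.*

## 5 CONCLUSION

When each unpaid outcome depends on its own Gumbel or normal shock, refused offers suffice to remove selection bias, even if accepted offers alter outcomes arbitrarily. We found the optimal rate up to constants for logit choice and the optimal exponent for probit choice. The upper bounds rely on the shock law and on uncapped offers. The lower bounds rely on bonuses being nonnegative, since a penalty on one arm could move everyone to the other without paying them. The subpolynomial factor in the probit rate remains open.

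# Supplementary Materials

## A Necessary Tools

**Fact A.1** ([Fan, 1953]). Let $K$ be a compact convex set and $G$ a convex set. If a real function on $K\times G$ is affine in each argument and continuous in the first, then its $\min_K\sup_G$ equals its $\sup_G\min_K$.

**Fact A.2** ([Tsybakov, 2009], Chapter 2). Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. If two laws are within total variation $1/2$ and their parameters differ by $\Delta$, every estimator has mean squared error at least $\Delta^2/16$ under one of them.

**Fact A.3** (van der Corput; [Stein, 1993], Chapter VIII). If $\Phi$ is real and smooth with $|\Phi''|\ge s>0$ on an interval, then on that interval
$$\Big|\int be^{i\Phi}\Big|\le Cs^{-1/2}\Big(\sup|b|+\int|b'|\Big)$$
for every smooth $b$, with an absolute constant $C$.

**Fact A.4** ([Hörmander, 1990], Theorem 4.4.2). Let $\varphi$ be subharmonic on $\mathbb C$ and let $\int|b|^2e^{-\varphi}<\infty$. Then $\bar\partial s=b$ has a solution with
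$$\int|s|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|b|^2e^{-\varphi}.$$

## B Proof of Theoretical Results

### B.1 Proof of Lemma 3.1

**Part (a).** We first note that
$$\mathbb E[\alpha^2\mid\alpha+v>\alpha']\le C(1+|v|)^2.\tag{2}$$
For Gumbel shocks, the conditional law is a Gumbel law shifted by $\log(1/Q(v))\le|v|+\log2$. For normal shocks, apply Jensen's inequality to $e^{\alpha^2/4}$ and use $\log(1/Q(v))\le C(1+v^2)$.

By (2), $|A_g(v)|\le C(1+|v|)Q(v)$ on $\mathcal G$. So $A_g/\rho$ is continuous on $(-\infty,v_*]$ and vanishes at $-\infty$. Since $\mathcal G$ is convex and symmetric, scaling $g$ down when necessary gives
$$\theta(g)\le\omega(\delta)+\Lambda\|A_g/\rho\|_\infty .$$
Apply Fact A.1 to $\theta(g)-\int(A_g/\rho)\,d\nu$, with $\nu$ in the weak-* compact ball of radius $\Lambda$. Using symmetry again, we obtain a measure $\nu$ in this ball such that
$$\sup_{g\in\mathcal G}\Big|\theta(g)-\int\frac{A_g}{\rho}\,d\nu\Big|\le\omega(\delta).$$
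With this $\nu$, the bias of $\hat\tau$ is at most $2\omega(\delta)$.

By (2), $\mathbb E[Y^2\mathbf 1\{W=J\}\mid v]\le C(1+|v|)^2Q(v)$. Hence
$$\mathbb E Z_i^2\le C\frac{n\Lambda}{\bar n}\int\frac{(1+|v|)^3Q(v)}{\rho(v)^2}\,|\nu|(dv)\le C\frac{n\Lambda^2}{\bar n}.$$
Therefore $\operatorname{Var}\hat\tau\le C\Lambda^2\delta^2=C\omega(\delta)^2$. Each offer lies in $[0,2|v|/\beta_-]$, so the expected sum of all offers is at most $\bar n/2\le B/2$.

**Part (b).** After relabeling the arms, $\mathcal X_*=\{x:\operatorname{gap}(x)=v_*\}$ has positive probability. Define two outcome laws $P_\pm$ under which every outcome takes values in $\{-\sigma,\sigma\}$. On $\mathcal X_*$, the mean of $Y^{(1)}(0)$ given the shocks is $\pm\kappa\sigma u(\alpha^{(1)})$. All other outcomes are fair signs independent of the shocks. For a small constant $\kappa\le1/2$, both laws belong to the model. Their ATEs are $\pm\kappa\sigma P(\mathcal X_*)\theta(u)$.

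Given the feature and the offers, the two laws of $(W,Y)$ differ only if $X\in\mathcal X_*$ and $p^{(1)}=0$. In that case put $v=v_*-\beta(X)p^{(0)}$. By (1), their KL divergence is at most
$$CQ(v)\Big(\frac{\kappa A_u(v)}{Q(v)}\Big)^2\le C\kappa^2\delta^2\min\{1,p^{(0)}\}.\tag{3}$$
Such an offer is accepted with probability $1-Q(v)\ge1/2$. So the expected sum of these offers is at most $2B$. By the chain rule, the divergence for the whole adaptive experiment is at most $C\kappa^2\delta^2\min\{n,2B\}\le C\kappa^2$. Take $\kappa$ small and apply Fact A.2. ∎

### B.2 Proof of Theorem 3.2

The variable $e^{-\alpha}$ is standard exponential, and $P(\alpha'<\alpha+v\mid\alpha)=\exp(-e^{-\alpha}e^{-v})$. With $G(t)=g(-\log t)$, it follows that
$$A_g(v)=\mathcal L(\lambda):=\int_0^\infty G(t)e^{-\lambda t}dt,\qquad\lambda=1+e^{-v}=\frac1{Q(v)},\qquad\theta(g)=\mathcal L(1).$$
The Lipschitz condition reads $|tG'(t)|\le\varepsilon$.

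Put $\lambda_*=1/\eta\ge2$ and $\psi(\lambda)=\arcsin(\lambda/\lambda_*)$, using the principal branch. Then $|\operatorname{Re}\psi|\le\pi/2$, and $\operatorname{Re}\psi=0$ on the imaginary axis. Define $N$ by $\delta=N^{-1/2}e^{-\pi N/2}$. Then $N\asymp\log\bar n$ and
$$r_N:=N^{-1/2}e^{-N\psi(1)}=\delta^\gamma N^{(\gamma-1)/2}.$$
We show that $\mathcal R\asymp r_N^2$. We may assume $N\ge2$.

**Step 1: Upper bound.** Let $g$ be admissible in the definition of $\omega(\delta)$. Since $\rho$ is bounded on $(-\infty,v_*]$, we have $|\mathcal L|\le C\delta$ on $[\lambda_*,\infty)$.

Set $m(\lambda)=\lambda\mathcal L(\lambda)$. Integration by parts gives $m'(\lambda)=-\int_0^\infty tG'(t)e^{-\lambda t}dt$. On the line $\ell=\{\operatorname{Re}\lambda=1/N\}$, Plancherel's theorem gives the first of the bounds
$$\int_\ell|m'|^2\,|d\lambda|\le\pi\varepsilon^2N,\qquad|m(\lambda)|\le C\sqrt{N(1+|\lambda|)}.\tag{4}$$
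The second follows from the first, the Cauchy–Schwarz inequality and $|m(1/N)|\le C\log N$.

We use an exponential weight in the manner of [Carleman, 1926]. Let $k(\lambda)=16(\lambda-1)^{-1}(\lambda+1)^{-4}$, and integrate
$$m(\lambda)k(\lambda)e^{N(\psi(\lambda)-\psi(1))}$$
around the boundary of $\{\operatorname{Re}\lambda>1/N\}\setminus[\lambda_*,\infty)$. The integrand is $O(|\lambda|^{-4})$ at infinity, and its only residue is $m(1)=\theta(g)$. The two sides of the slit contribute at most $C\delta e^{N(\pi/2-\psi(1))}=Cr_N$.

For $0\le\operatorname{Re}\lambda\le1/2$ we have $|\psi'|=|\lambda_*^2-\lambda^2|^{-1/2}\le1$. Hence $|e^{N\psi}|\le e$ on $\ell$. Moreover,
$$\int_\ell mke^{N\psi}\,d\lambda=-\frac1N\int_\ell\Big(\frac{mk}{\psi'}\Big)'e^{N\psi}\,d\lambda.$$
On $\ell$, both $k/\psi'$ and its derivative are $O((1+|\lambda|)^{-4})$, uniformly in $N$. By (4), the right side is $O(N^{-1/2})$. So the line also contributes at most $Cr_N$. Thus $\omega(\delta)\le Cr_N$, and Lemma 3.1(a) applies.

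**Step 2: A hard instance.** Define
$$\mathcal L_N(\lambda)=\delta\,k_0(\lambda)\cosh\big(N(\pi/2-\psi(\lambda))\big),\qquad k_0(\lambda)=\frac{\lambda_*-\lambda}{(1+\lambda)^3}.$$
On both sides of $[\lambda_*,\infty)$, the hyperbolic cosine equals $\cos(N\operatorname{arccosh}(\lambda/\lambda_*))$. So $\mathcal L_N$ is analytic in the closed right half-plane, where it is $O(|\lambda|^{-2})$ at infinity. It is therefore the Laplace transform of the real function
$$G(t)=\frac1{2\pi}\int\mathcal L_N(iy)e^{iyt}dy .$$
We have $\mathcal L_N(1)\ge r_N/16$. For $\lambda\ge\lambda_*$,
$$|\mathcal L_N(\lambda)|\le\delta\lambda^{-2}(1-\lambda_*/\lambda).\tag{5}$$
When $\lambda=1+e^{-v}$, we have $1-\lambda_*/\lambda\le1-e^{v-v_*}\le\min\{1,v_*-v\}$. So (5) implies (1) for the function $\alpha\mapsto G(e^{-\alpha})$.

**Step 3: The instance is Lipschitz.** With $\varphi(y)=\operatorname{arcsinh}(y/\lambda_*)$,
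$$\mathcal L_N(iy)=\tfrac12N^{-1/2}k_0(iy)\big(e^{-iN\varphi(y)}+e^{-\pi N}e^{iN\varphi(y)}\big).$$
This gives $|G|\le CN^{-1/2}$. Rescaling $y$ by $t>0$ and differentiating under the integral gives
$$tG'(t)=-\frac1{2\pi}\int\partial_y\big(y\mathcal L_N(iy)\big)e^{iyt}dy.\tag{6}$$
All terms in (6) are $O(N^{-1/2})$, except for a constant multiple of
$$N^{1/2}\int b(y)e^{i(yt-N\varphi(y))}dy,\qquad b(y)=yk_0(iy)\varphi'(y).$$

Consider a block $s\le|y|\le2s$ and put $d_s=\min\{s,s^{-2}\}$. On this block $\sup|b|+\int|b'|\le Cd_s$ and $|\varphi''|\ge cd_s$. By Fact A.3, the block contributes at most $Cd_s^{1/2}$, uniformly in $t$ and $N$. These bounds are summable over $s\in2^{\mathbb Z}$, so $|tG'(t)|\le C$.

Thus $u(\alpha)=cG(e^{-\alpha})$ satisfies the hypotheses of Lemma 3.1(b), and $\theta(u)\ge cr_N/16$. ∎

For later use, iterating (6) gives $\|u^{(j)}\|_\infty\le C_jN^j$ for every $j$.

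### B.3 Proof of Theorem 3.3

Write $z=x+iy$, $R=\sqrt q$, $V_0=\Gamma(1)$ and $V_1=\min_{[1,R]}\Gamma$. Both bounds come from the following potential.

**Lemma B.1.** *There are a bounded domain $\Omega$, a real segment $I\subset\Omega$ with right endpoint $0$, and a continuous subharmonic function $U$ on $\mathbb C$ with the following properties.*

1. *$U$ is even in $y$, is $C^1$ off $I$, and is harmonic on $\Omega\setminus I$.*
2. *$U(z)\le y^2$, with equality outside $\Omega$.*
3. *$U(x)\le x^2/2-V_0$ for real $x\le0$, with equality on $I$.*
4. *$\max_{x\in\mathbb R}(U(x)-x^2)=-V_1$. The maximum is attained at some $x_*>0$, and $0<V_1<V_0$.*

**Proof of Lemma B.1.** We construct $\Omega$ through its Schwarz function ([Davis, 1974]). The parametrization by an annulus is similar to the one used for the O(n) matrix model ([Eynard and Kristjansen, 1995]).

**Step 1: The domain.** The sum $\sum_k a_k$ decreases in $q$. Its first two terms exceed $1/4$ at $q=8$. For $q\ge8$ and $k\ge2$ we have $a_k\le\frac{16}{15}q^{-k}$, so the sum is below $0.247$ at $q=8.25$. Hence $8<q<8.25$ and $a_1>0.228$.

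The map $t=\zeta+\zeta^{-1}$ sends the annulus $1\le|\zeta|\le R$ onto a filled ellipse $E$. We can write $h(\zeta)=\Psi(t)$ with $\Psi$ analytic near $E$, and
$$\Psi'=\sum_{k\ge1}ka_kC_k,\qquad C_k=\frac{\zeta^k-\zeta^{-k}}{\zeta-\zeta^{-1}}.$$
Each $C_k$ is a real polynomial in $t$, with $C_1=1$ and $|C_k|\le\frac87R^{k-1}$ on $E$. Since $R>\sqrt8$,
$$\sum_{k\ge2}ka_k|C_k|\le\frac{128}{105R}\sum_{k\ge2}kR^{-k}<0.213<a_1.\tag{7}$$
So $\operatorname{Re}\Psi'>0$ on the convex set $E$, which makes $\Psi$ injective there.

Set $\Omega=\Psi(\operatorname{int}E)$ and $I=\Psi([-2,2])=[h(-1),0]$. Then $h$ maps the open annulus conformally onto $\Omega\setminus I$. It preserves the upper and lower halves.

**Step 2: The Schwarz function.** For $z=h(\zeta)$, define $S(z)=h(q/\zeta)$. On $|\zeta|=R$ we have $q/\zeta=\bar\zeta$, so $S(z)=\bar z$ on $\partial\Omega$. Substituting $a_kq^k=1+4a_k-a_kq^{-k}$ and $\sum a_k=1/4$ gives
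$$S-2z=\frac{\zeta+1}{2(\zeta-1)}-\sum_{k\ge1}b_k(\zeta^k-\zeta^{-k})=(\zeta-\zeta^{-1})\Big[\frac1{2(t-2)}-\sum_{k\ge1}b_kC_k\Big],\tag{8}$$
where $b_k=(2-q^{-k})a_k$. As a function of $\zeta$, $S$ therefore extends analytically to the closed annulus, apart from a simple pole at $1$.

We have $b_1>a_1$ and $b_k\le ka_k$ for $k\ge2$. By (7), the bracket in (8) is negative for real $t<2$ in $E$. This has two consequences:

- On the upper side of $I$, away from its endpoints, $\operatorname{Re}S=2x$ and $\operatorname{Im}S<0$.
- At real points of $\Omega$ to the left of $I$, $S>2x$.

**Step 3: The potential.** On the upper half of $\overline\Omega$, set
$$V=\tfrac12|z|^2-\operatorname{Re}\int S\,dz.$$
This function is continuous, because $h'(1)=0$ cancels the pole of $S$. It satisfies
$$\Delta V=2,\qquad V_x=x-\operatorname{Re}S,\qquad V_y=y+\operatorname{Im}S.$$
Its gradient vanishes on the upper arc of $\partial\Omega$. Choose the constant of integration so that $V=0$ on that arc. Extend $V$ evenly in $y$ and by zero outside $\Omega$, and put $U=y^2-V$. Since $V_y=0$ on the real axis off $I$, reflection gives property 1.

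In the upper half of $\Omega$, the function $V_y$ is harmonic. Its boundary values are negative on the interior of $I$, and zero elsewhere except at $z=0$. Near that point, (8) shows that $V_y=\operatorname{Im}\frac1{\zeta-1}+o(1)\le o(1)$. The maximum principle gives $V_y<0$. Integrating upward to $\partial\Omega$ gives $V>0$ in $\Omega$, which is property 2.

Since $U$ is $C^1$ across $\partial\Omega$, its Laplacian has no mass on that curve. The Laplacian equals $2$ outside $\overline\Omega$ and has line density $-2V_y(x,0+)>0$ on the interior of $I$. The two endpoints are removable because $U$ is continuous. So $U$ is subharmonic.

By Step 2, $V+x^2/2$ is constant on $I$ and decreasing in $x$ to the left of $I$. On the positive axis, integrating $V_x=x-S$ gives
$$V(h(r))+h(r)^2=\Gamma(r),\qquad 1\le r\le R.$$
In particular $V(0)=V_0$, which proves property 3.

Finally, $\Gamma>0$, and $\Gamma'(r)=(3h(r)-h(q/r))h'(r)$ is negative for $r$ just above $1$. Also $V+x^2\ge V_0$ for $x\le0$, and $V+x^2\ge\Gamma(R)$ for $x\ge h(R)$. Property 4 follows. ∎

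We now prove the theorem. For $g\in\mathcal G$, define the entire function
$$F(w)=\pi^{-1/2}\int g(-s)e^{-(s-w)^2}ds.$$
Completing the square in $A_g'$ gives
$$A_g(2w)=\pi^{-1/2}\int_{-\infty}^wF(s)e^{-s^2}ds,\qquad\theta(g)=\pi^{-1/2}\int_{\mathbb R}F(s)e^{-s^2}ds.\tag{9}$$
We have $|F(x+iy)|\le C(1+|x|)e^{y^2}$. For $w\le0$, we also have $Q(2w)\asymp e^{-w^2}/(1+|w|)$. Define $L$ by $\delta=e^{-LV_0}$, so that $e^{-LV_1}=\delta^{\gamma_P}$.

**Upper bound.** Let $g$ be admissible in the definition of $\omega(\delta)$. Put
$$H(w)=\pi^{-1/2}e^{w^2}\int_{v_*/2-1}^{v_*/2}F(w+s)e^{-(w+s)^2}ds.$$
Then $\theta(g)=\int_{\mathbb R}H(x)e^{-x^2}dx$. For real $x\le0$, the quantity $H(x)e^{-x^2}$ equals $A_g(2x+v_*)-A_g(2x+v_*-2)$. Hence
$$|H(x+iy)|\le e^{y^2+C(1+|x|)}\ \text{ on }\mathbb C,\qquad|H(x)|\le\delta e^{x^2/2+C(1+|x|)}\ \text{ for }x\le0.$$

By properties 2 and 3, the subharmonic function $L^{-1}\log|H(\sqrt Lz)|$ is at most $U+CL^{-1/2}$ on $\partial\Omega\cup I$. By property 1 and the maximum principle, the same holds throughout $\Omega$. Outside $\Omega$ we use the first bound on $H$. Thus, for every real $x$,
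$$|H(\sqrt Lx)|e^{-Lx^2}\le\exp\big(-L\max\{V_1,x^2\}+C\sqrt L(1+|x|)\big).$$
Integration gives $\omega(\delta)\le e^{-LV_1+C\sqrt L}=\delta^{\gamma_P+o(1)}$, and Lemma 3.1(a) applies.

**Lower bound, Step 1: An entire function that follows $U$.** Let $\chi$ be a smooth cutoff that equals $1$ on $|z-x_*|\le1/(2L)$, is supported in $|z-x_*|\le1/L$, and has $|\bar\partial\chi|\le CL$. Use Fact A.4 to solve $\bar\partial s=\bar\partial\chi$ with weight $LU+2\log|z-x_*|$.

The function $f=\chi-s$ is entire. The singular weight forces $s(x_*)=0$, so $f(x_*)=1$. Since $U$ is Lipschitz near $x_*$,
$$\int|f|^2e^{-LU}(1+|z|^2)^{-3}\le CL^2e^{-LU(x_*)}.$$

Set $f_1(z)=e^{LU(x_*)}f(z)\overline{f(\bar z)}$. This entire function is nonnegative on $\mathbb R$, and $f_1(x_*)=e^{LU(x_*)}$. The mean value inequality on discs of radius $1/L$, together with the symmetry of $U$, gives
$$|f_1(z)|\le CL^4(1+|z|)^6\exp\Big(L\max_{|z'-z|\le1/L}U(z')\Big).$$

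Now define
$$F(w)=f_1\big(w\sqrt{1-2/L}\,/\sqrt L\big)\,e^{-w^2/L}.$$
Property 2 and the continuity of $U$ give, respectively,
$$|F(w)|\le CL^4e^{(\operatorname{Im}w)^2-|w|^2/(2L)},\qquad|F(w)|\le e^{LU(w/\sqrt L)+o(L)}.\tag{10}$$
The first bound holds on all of $\mathbb C$. The second holds uniformly when $w/\sqrt L$ stays in a bounded set.

**Step 2: The outcome function.** Define the real function $g$ by
$$g(-s)=\pi^{-1/2}\int F(s+iy)e^{-y^2}dy.$$
By (10) and integration by parts in $y$, $\|g^{(j)}\|_\infty\le C_jL^{5+j}$ for every $j\ge0$. The mean value property gives
$$\pi^{-1}\iint F(w+s+iy)e^{-s^2-y^2}ds\,dy=F(w),$$
and the integral converges absolutely by (10). So $F$ is the transform of $g$, and (9) holds.

At $w_1=x_*\sqrt L/\sqrt{1-2/L}$ we have $F(w_1)\ge ce^{LU(x_*)}$. Within distance $1$ of $w_1$, Cauchy's estimate and (10) give $|F'|\le e^{LU(x_*)+o(L)}$. So $F\ge F(w_1)/2$ on an interval of length $e^{-o(L)}$ around $w_1$. Since $F\ge0$ on $\mathbb R$, property 4 yields
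$$\theta(g)\ge e^{-LV_1-o(L)}.$$

**Step 3: The instance is hard to detect.** Uniformly for real $w\le0$,
$$|F(w)|\le\delta e^{w^2/2+o(L)}.$$
For $w^2\le2V_0L$, this follows from property 3 and the second bound in (10). For larger $|w|$, it follows from the first bound. By (9), for $v\le0$,
$$|A_g(v)|\le\delta e^{o(L)}\sqrt{Q(v)},\qquad|A_g'(v)|\le\delta e^{o(L)}.$$

Subtract the constant $A_g(v_*)/\eta$ from $g$. The new $A_g$ vanishes at $v_*$ and obeys the same two bounds, so it satisfies (1) up to a factor $e^{o(L)}$. The subtracted constant is at most $\delta e^{o(L)}$ in absolute value. It is negligible against $\theta(g)$, because $V_1<V_0$.

Dividing by a sufficiently large factor $e^{o(L)}$ gives a function $u$ that satisfies the hypotheses of Lemma 3.1(b), with $\theta(u)\ge\delta^{\gamma_P+o(1)}$. ∎

### B.4 Proof of Corollary 3.4

The upper bounds follow from Chebyshev's inequality and the mean squared error bounds above. For the lower bounds, let the level be $1-a$ with $a<1/2$. In Section B.1, choose $\kappa$ so that the two experiments are within total variation $(1-2a)/2$. Under $P_+$, a valid interval then contains both ATEs with probability at least $(1-2a)/2$. Its expected length is therefore at least $c|\theta(u)|$. Use the functions $u$ from Sections B.2 and B.3. ∎

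### B.5 Proof of Proposition 3.5

The upper bounds are inherited from the larger model, so only the lower bounds need proof.

**Part (a).** Take $u$ from Section B.2. Modify $P_\pm$ so that on $\mathcal X_*$, for every $p\ge0$, the outcome $Y^{(1)}(p)$ has conditional mean $\pm\kappa\sigma u(\alpha^{(1)}+\beta p)$. Here $\beta=\beta(X)$.

Let $\bar p=\max\{p^{(0)},p^{(1)}\}$. Given $W=1$, the variable $e^{-\alpha^{(1)}-\beta p^{(1)}}$ is exponential with rate
$$\lambda=e^{\beta p^{(1)}}+e^{-v_*+\beta p^{(0)}}\in[\lambda_*,\lambda_*e^{\beta\bar p}].$$
So the mean of $Y$ given $W=1$ is $\pm c\kappa\sigma\lambda\mathcal L_N(\lambda)$. By (5), its absolute value is at most $C\kappa\delta\min\{1,\bar p\}$. Hence the final bound in (3) holds with $\bar p$ in place of $p^{(0)}$.

The arm with the larger bonus is chosen with probability at least $\eta$. Therefore $\mathbb E\sum_i\bar p_i\le B/\eta$, and the argument of Section B.1 goes through.

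**Part (b).** We use rapid oscillation in the shock to imitate a binary outcome. Take $u$ from Section B.2 or B.3. Each of its derivatives is bounded by a power of $\log\bar n$. Fix a small $t>0$ and put $K=\bar n^t$.

For $|r|\le1/2$, let $\vartheta(s,r)$ be the smooth solution of Kepler's equation $\vartheta+r\sin\vartheta=s$. Define
$$g_\pm(a)=\frac cK\cos\vartheta\big(Ka,\pm\kappa u(a)\big).$$
Both first partial derivatives of $\vartheta$ are bounded by $2$, so $g_\pm\in\mathcal G$ for small $c$. On $\mathcal X_*$, let $Y^{(1)}(0)=g_\pm(\alpha^{(1)})+\xi^{(1)}$. Let all other outcomes be pure Gaussian noise.

For $|r|\le1$, let $\Pi_r$ be the law of $(c/K)\cos\Theta+\xi$. Here $\Theta$ has density $(1+r\cos\Theta)/(2\pi)$ on $[0,2\pi]$, and $\xi\sim N(0,\sigma^2)$ is independent of it. Then
$$\Pi_r=\tfrac{1+r}2\Pi_1+\tfrac{1-r}2\Pi_{-1},$$
and $\Pi_r$ has mean $cr/(2K)$. Let $\phi_\sigma$ be the noise density. By a change of variable, the average of $\phi_\sigma(y-(c/K)\cos\vartheta(s,r))$ over one period in $s$ is the density of $\Pi_r$ at $y$.

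The joint density of $W=1$ and an unpaid outcome $y$ is
$$\int k_v(a)\,\phi_\sigma(y-g_\pm(a))\,da,$$
where $k_v(a)$ is the shock density at $a$ times $P(\alpha'<a+v)$. Each derivative of $k_v$ has $L^1$ norm bounded uniformly in $v$. Subtract the period average from the integrand. The remainder has the form $\Xi(Ka,a)$, with $\Xi$ periodic and of mean zero in its first argument. If $\Xi_1$ is its mean-zero antiderivative in that argument, then
$$\int\Xi(Ka,a)\,da=-K^{-1}\int(\partial_2\Xi_1)(Ka,a)\,da.$$
After $j$ repetitions, the remainder has $L^1(dy)$ norm at most $C_jK^{-j}(\log\bar n)^{C_j}$. Since $B\ge n^{c_0}$, this is at most $n^{-2}$ for a large fixed $j$. The same argument gives
$$\theta(g_\pm)=\pm\frac{c\kappa\,\theta(u)}{2K}+O(n^{-2}).$$

Each full experiment is thus within total variation $1/n$ of an ideal one, in which $Y^{(1)}(0)$ has conditional law $\Pi_{\pm\kappa u(\alpha^{(1)})}$ on $\mathcal X_*$. The ideal outcome is a fixed randomization of the binary outcome of Section B.1, so (3) bounds its divergence.

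The sum of $\min\{1,p_i^{(0)}\}$ over the informative rounds is at most $n$. Its expectation therefore changes by at most $1$ when we pass to the ideal experiment. So the ideal experiments have divergence at most $C\kappa^2$, and the actual ones are within total variation $C\kappa+2/n$. Fact A.2 gives risk at least $c\,\bar n^{-2t}\theta(u)^2$. Since $t$ can be taken arbitrarily small, the claim follows. ∎

### B.6 Proof of Theorem 4.1

The measure $\nu$ of Lemma 3.1 depends only on known quantities. Remove its part on $|v|>C\log\bar n$. For large $C$ we have $|A_g|/\rho\le\delta$ there, so the bias for each arm grows by at most $\Lambda\delta=\omega(\delta)$.

Use $\lfloor\bar n/2\rfloor$ participants as a pilot, offering each a unit bonus for arm 1 with probability $1/2$. This costs at most $B/2$. For each feature $x$, the take-up frequencies estimate $Q(\operatorname{gap}(x))$ and $Q(\operatorname{gap}(x)+\beta(x))$. Project them onto their known compact range and invert $Q$. Then project the resulting estimates of $\operatorname{gap}$ and $\beta$ onto $[v_*,-v_*]$ and $[\beta_-,\beta_+]$. By Hoeffding's inequality, their largest error $D$ satisfies
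$$\mathbb ED^2\le C\delta^2,\qquad P(D>\bar n^{-1/3})=O(1/\bar n).$$

Run Algorithm 1 on the remaining participants with these estimates, and average their $Z_i$. The offers are still nonnegative and have expected sum at most $B/2$. When the intended gap is $v$, the realized gap $\tilde v$ satisfies $|\tilde v-v|\le CD(1+|v|)$.

On the event $D\le\bar n^{-1/3}$, the function $Q$ changes by a bounded factor between $v$ and $\tilde v$, because $|v|\le C\log\bar n$. The variance bound of Section B.1 therefore persists. The transform formulas of Sections B.2 and B.3 give $|A_g'(v)|\le C(1+|v|)^2Q(v)$. Hence
$$|A_g(\tilde v)-A_g(v)|\le CD(1+|v|)^3Q(v)\le CD\rho(v).$$
The additional conditional bias is at most $C\Lambda D$, whose mean square is at most $C\omega(\delta)^2$.

Finally, project $\hat\tau$ onto a fixed interval that contains every possible $\tau$. The event $D>\bar n^{-1/3}$ then adds $O(1/\bar n)$ to the risk, which is of smaller order than both rates. ∎
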